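# Wavelet Thresholding Beyond the Gaussian Case: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Neumann and von Sachs on the rates of thresholded wavelet estimators with non-Gaussian, dependent coefficients. It rests on one observation: the natural bound for the root of a truncated second moment is a Lipschitz function of the truncation point. This treats hard and soft thresholding together, down to the universal threshold itself, without any result on Gaussian risks. One summation over the scales then gives both rates for all Besov balls in the theorem. In the second part we extend the argument to anisotropic classes and identify the exact condition under which the rates hold in expectation as well as in probability.

## 1 Introduction

Since the work of Donoho and Johnstone ([DJ94], [DJ98]), coordinatewise thresholding has been a standard way to estimate curves of varying smoothness. Its theory was built for Gaussian white noise, whereas in regression, density estimation and spectral analysis the empirical coefficients are dependent and only approximately normal. Neumann and von Sachs [NvS95, Theorem 1.1] showed that the Gaussian rates persist. Our aim is a simpler proof of that result.

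The setting is as follows. Let $\{\phi_{lk}\}_k\cup\{\psi_{jk}\}_{j\ge l,\,k}$ be an orthonormal wavelet basis of $L_2[0,1]$, with $l$ fixed and $2^j$ wavelets at scale $j$. The unknown $f$ has coefficients $\alpha_k,\alpha_{jk}$, with empirical versions $\tilde\alpha_k,\tilde\alpha_{jk}$. As usual, a ball $\mathcal F$ in $B^m_{p,q}$ is described by its coefficients:

$$\Big\|\big(2^{j(m+1/2-1/p)}\|\alpha_{j\cdot}\|_{\ell_p}\big)_{j\ge l}\Big\|_{\ell_q}\le L. \tag{1}$$

We write $\delta$ for either of the rules

$$\delta^{(h)}(y,\lambda)=y\,I(|y|\ge\lambda),\qquad \delta^{(s)}(y,\lambda)=\operatorname{sgn}(y)(|y|-\lambda)_+ ,$$

and consider

$$\hat f=\sum_k\tilde\alpha_k\phi_{lk}+\sum_{(j,k)\in\mathcal J_n}\delta(\tilde\alpha_{jk},\lambda_{jk})\,\psi_{jk}.$$

The set $\mathcal J_n$ contains only scales with $2^j$ bounded by a power of $n$; [NvS95] works with $2^j\ll n$.

Two routes to risk bounds for $\hat f$ are known. The first, used in [NS95], [NvS95] and [Ne96], compares the risk with that in an accompanying Gaussian model and then appeals to [DJ98] and [DJKP95]. The Gaussian theory carries much of the work. For hard thresholding, even the one-coordinate bound involves an analysis of the exact risk function; see [DJ94] and [S09, Appendix A.4].

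The second route, due to Delyon and Juditsky [DeJ96], is the simplest we know and the closest to ours. It distinguishes cases according to whether the noise exceeds half the threshold; see also [RH23, Theorem 2.11]. This calls for enlarged thresholds. With $N$ coefficients of variance $\sigma^2$ and threshold $\sigma\sqrt{2\log N}$, it leaves a term of roughly $\sigma^2N^{3/4}$, which is too large in general. The loss can be reduced by moving the cut towards the threshold and tuning it, and oracle inequalities are available for constants strictly above the critical one (e.g. [RR10, Theorem 1]). Our proof needs neither such a cut nor a Gaussian model.

Put $\xi_{jk}=\tilde\alpha_{jk}-\alpha_{jk}$ and $\sigma_{jk}^2=\operatorname{var}(\tilde\alpha_{jk})$. The assumptions of [NvS95], which are to hold uniformly in $f\in\mathcal F$ and $(j,k)\in\mathcal J_n$, are:

**(A1)** $\sigma_{jk}^2=O(n^{-1})$, and $P(\pm\xi_{jk}/\sigma_{jk}\ge x)=(1-\Phi(x))(1+o(1))$ uniformly in $x\le\Delta_n$, where $\Delta_n\asymp n^\mu$ for some $\mu>0$.

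**(A2)** $\sum_{(j,k)\notin\mathcal J_n}\alpha_{jk}^2=O(n^{-1})$ and $\sum_kE(\tilde\alpha_k-\alpha_k)^2=O(n^{-1})$.

The condition on the finitely many $\tilde\alpha_k$ is implicit in [NvS95]. It holds if they too satisfy (A1): the events $\{|\xi|<2\sigma\}$ and $\{|\xi-E\xi|<2\sigma\}$ then each have probability above $1/2$, so that $|E\xi|\le4\sigma$.

The errors beyond the range of (A1) enter through

$$T_n(f)=\sum_{(j,k)\in\mathcal J_n}E\,\xi_{jk}^2\,I(|\xi_{jk}|>\sigma_{jk}\Delta_n).$$

This quantity is negligible under the following weak condition, which is implied by the moment and cumulant bounds used in the applications of [NvS95].

**(A3)** $E|\xi_{jk}|^{2+\nu}=O(n^B)$ uniformly, for some $\nu>0$ and $B<\infty$.

**Theorem 1.1** *Let $\mathcal F$ be a ball in $B^m_{p,q}$ with $m,p,q\ge1$, and assume (A1) and (A2). Consider either*

*(i) suitably chosen thresholds $\lambda_{jk}=\lambda(n,j,\mathcal F)$, and $r_n=n^{-2m/(2m+1)}$; or*

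*(ii) any thresholds with $\sigma_{jk}\sqrt{2\log\#\mathcal J_n}\le\lambda_{jk}\le C\sqrt{\log(n)/n}$, where $C$ is any constant, and $r_n=(\log(n)/n)^{2m/(2m+1)}$.*

*Then, uniformly in $f\in\mathcal F$, we have $\|\hat f-f\|^2_{L_2}=O_P(r_n)$ and*

$$E\|\hat f-f\|_{L_2}^2\le O(r_n)+2T_n(f). \tag{2}$$

*Under (A3), $\sup_{f\in\mathcal F}E\|\hat f-f\|_{L_2}^2=O(r_n)$.*

The thresholds for (i) are explicit, and risk-optimal thresholds can only lower the maximal risk.

The statement in [NvS95] is printed without an expectation sign, and with a sign misprint in the exponent of (ii). Theorem 1.1 covers both possible readings. In probability, it needs nothing beyond (A1) and (A2). In expectation, the claim is false under (A1) and (A2) alone, and (2) gives the necessary and sufficient addition; see Section 3.2.

Several ingredients of the proof are borrowed. Lemma 2.1 has the form of the oracle inequality of [DJ94], and the tail integration in it is routine (cf. [AH05, Lemma 2.4]). Thresholds that grow beyond a critical scale come from [DeJ96]. The embedding into $B^m_{1,\infty}$ is classical, and the $\ell_1$ bound used with it is familiar from the Lasso (cf. [MM10]). The step we have not found elsewhere is the Lipschitz argument in (7).

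Section 2 contains the whole proof and uses no outside result. Section 3 gives two complements.

## 2 Risk bounds without a Gaussian model

Since $1-\Phi(x)\le\frac12e^{-x^2/2}$ for $x\ge0$, (A1) implies for large $n$ that each $\xi=\xi_{jk}$ satisfies

$$P(|\xi|\ge\sigma x)\le2e^{-x^2/2},\qquad 0\le x\le\Delta, \tag{3}$$

with $\sigma=\sigma_{jk}$ and $\Delta=\Delta_n$. This is all that we use of asymptotic normality.

### 2.1 A single coefficient

**Lemma 2.1** *Let $\xi$ satisfy (3) for some $\sigma,\Delta>0$, and put $\rho=E\xi^2I(|\xi|>\sigma\Delta)$. For all $\alpha\in\mathbb R$, $\lambda\ge0$ and $\Lambda\ge\max\{\lambda,\sigma\}$,*

$$E\big(\delta(\alpha+\xi,\lambda)-\alpha\big)^2\le12\min\{\alpha^2,\Lambda^2\}+12\Lambda^2e^{-\lambda^2/(2\sigma^2)}+2\rho .$$

*Proof.* The variable $\eta=\xi I(|\xi|\le\sigma\Delta)$ satisfies (3) for all $x\ge0$. Hence, for $s\ge0$,

$$E\xi^2I(|\xi|\ge s)\le\rho+s^2P(|\eta|\ge s)+\int_s^\infty2uP(|\eta|\ge u)\,du\le\rho+h(s)^2, \tag{4}$$

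where $h(s)=(2s^2+4\sigma^2)^{1/2}e^{-s^2/(4\sigma^2)}$. The function $h$ is Lipschitz with constant $2$, because

$$|h'(\sigma x)|=\frac{x^3e^{-x^2/4}}{\sqrt{2x^2+4}}\le x^2e^{-x^2/4}\le\frac4e<2 .$$

Let $D=\delta(\alpha+\xi,\lambda)-\alpha$. Thresholding moves its argument by at most $\lambda$, so $|D|\le\lambda+|\xi|$. By (4) with $s=0$,

$$ED^2\le2\lambda^2+8\sigma^2+2\rho\le10\Lambda^2+2\rho. \tag{5}$$

Also, $\delta(y,\lambda)$ lies between $0$ and $y$, and vanishes for $|y|<\lambda$. So $D$ lies between $-\alpha$ and $\xi$, and equals $-\alpha$ when $|\xi|<\lambda-|\alpha|$. Therefore

$$D^2\le\alpha^2+\xi^2I\big(|\xi|\ge(\lambda-|\alpha|)_+\big). \tag{6}$$

Now (4) and the Lipschitz property give

$$ED^2\le\alpha^2+\big(h(\lambda)+2|\alpha|\big)^2+\rho\le9\alpha^2+12\Lambda^2e^{-\lambda^2/(2\sigma^2)}+\rho. \tag{7}$$

Take the smaller of (5) and (7). ∎

**Remark 2.1** The bounds on $D$ are pathwise. The lemma therefore also holds for a data-dependent threshold with values in $[\lambda,\Lambda]$, and (ii) allows random thresholds within the stated limits.

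### 2.2 Summation over the scales

*Proof of Theorem 1.1.* By (1) and Hölder's inequality, whatever $p$ and $q$ are,

$$\sum_k|\alpha_{jk}|\le L\,2^j\,2^{-j(m+1/2)}. \tag{8}$$

In case (i) take $\epsilon=cn^{-1/2}$, with $c$ so large that all $\sigma_{jk}\le\epsilon$. In case (ii) take $\epsilon=c\sqrt{\log(n)/n}$, with $c$ so large that all $\sigma_{jk},\lambda_{jk}\le\epsilon$. Let $j_0$ be the least integer with $2^{-j_0(m+1/2)}\le\epsilon$. In both cases $2^{j_0}\epsilon^2\asymp r_n$.

In case (i) we choose

$$\lambda_{jk}=\epsilon\,(j-j_0)_+,\qquad \Lambda_j=\epsilon+\epsilon\,(j-j_0)_+ ,$$

and in case (ii) we put $\Lambda_j=\epsilon$. Parseval's identity, (A2) and Lemma 2.1 yield

$$E\|\hat f-f\|_{L_2}^2\le O(n^{-1})+12\sum_{\mathcal J_n}\min\{\alpha_{jk}^2,\Lambda_j^2\}+12\sum_{\mathcal J_n}\Lambda_j^2e^{-\lambda_{jk}^2/(2\sigma_{jk}^2)}+2T_n(f).$$

The scales $j\le j_0$ contribute at most $2^{j_0+1}\epsilon^2$ to each sum. At the scales $j=j_0+i$, $i\ge1$, we use $\min\{\alpha^2,\Lambda^2\}\le\Lambda|\alpha|$ and (8). Their contribution to the first sum is at most

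$$L\,2^{j_0}\epsilon^2\sum_{i\ge1}(1+i)\,2^{-i(m-1/2)}=O(r_n). \tag{9}$$

Their contribution to the second sum is at most

$$2^{j_0}\epsilon^2\sum_{i\ge1}2^i(1+i)^2e^{-i^2/2}=O(r_n)$$

in case (i). In case (ii) it is at most $\epsilon^2$, since each exponential is at most $1/\#\mathcal J_n$. This proves (2).

For the remaining assertions, note that $P(|\xi_{jk}|>\sigma_{jk}\Delta_n)\le2e^{-\Delta_n^2/2}$ decays faster than every power of $n$, while $\#\mathcal J_n$ grows polynomially. Under (A3), Hölder's inequality thus gives $T_n(f)=O(n^{-1})$ uniformly.

Without (A3), replace each $\xi_{jk}$ by $\xi_{jk}I(|\xi_{jk}|\le\sigma_{jk}\Delta_n)$. This changes $\hat f$ only on an event whose probability tends to zero uniformly. The new errors satisfy (3) with the same $\sigma_{jk}$ and with $\rho=0$, so the modified estimator has risk $O(r_n)$ by the argument above. Markov's inequality gives the bound in probability. ∎

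## 3 Complements

### 3.1 Anisotropic smoothness classes

For evolutionary spectra, [NvS95] and [NvS97] use classes on $[0,1]^2$ defined by

$$\|f\|_{p_i}+\|\partial_i^{m_i}f\|_{p_i}\le L,\qquad i=1,2,$$

with integers $m_i\ge1$, $p_i\ge1$ and $m_i>1/p_i$. After a relabelling of the scales, Section 2 applies to these as well.

We use the tensor products $\psi_{j_1k_1}(x_1)\psi_{j_2k_2}(x_2)$, where $l\ge1$ and $\psi_{l-1,k}=\phi_{lk}$. We assume that the $\psi_{jk}$ are $O(2^{j/2})$ and are supported on intervals of length $O(2^{-j})$, with bounded overlap at each scale. For $j\ge l$ they are to have $\max\{m_1,m_2\}$ vanishing moments. The bases of [CDV93] have these properties.

Define $m$ by $1/m=1/m_1+1/m_2$, and assign to $(j_1,j_2)$ the scale

$$j=\lceil\max\{j_1m_1,j_2m_2\}/m\rceil.$$

Then $j_i\le jm/m_i$. Hence, for each $\gamma>0$, the sum of $2^{\gamma(j_1+j_2)}$ over the pairs of scale $j$ is $O(2^{\gamma j})$. In particular, scale $j$ has $O(2^j)$ coefficients.

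Suppose the maximum is attained at $i$. If $j_i=l-1$, then $j$ is bounded; this concerns finitely many bounded coefficients and affects only constants. Otherwise, integrating by parts $m_i$ times in $x_i$ bounds the coefficient by

$$|\alpha|=O\Big(2^{(j_1+j_2)/2}\,2^{-jm}\int_Q|\partial_i^{m_i}f|\Big),$$

where $Q$ is the supporting rectangle, of area $O(2^{-j_1-j_2})$. Put $r=\min\{p_1,p_2,3/2\}$. Hölder's inequality and the bounded overlap give

$$\sum_{\text{scale }j}|\alpha|^r=O\Big(2^{-jmr}\sum_{(j_1,j_2)\text{ of scale }j}2^{(j_1+j_2)(1-r/2)}\Big)=O\big(2^j\,2^{-jr(m+1/2)}\big).$$

This replaces (8). Using $\min\{\alpha^2,\Lambda^2\}\le\Lambda^{2-r}|\alpha|^r$, the series in (9) becomes $\sum_i(1+i)2^{-i(r(m+1/2)-1)}$. It converges, since $m>1/2$ unless $m_1=m_2=1$, in which case $m=1/2$ and $r>1$. We have proved the following.

**Corollary 3.1** *Under (A1) and (A2), the conclusions of Theorem 1.1 hold for these classes and the tensor product basis, with exponent*

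$$\frac{2m}{2m+1}=\frac{2m_1m_2}{2m_1m_2+m_1+m_2}.$$

This is the exponent in Theorem 3.3 of [NvS95]. We do not revisit the matching lower bound, or the verification of (A1) for periodograms.

### 3.2 The remainder term

In the notation of Lemma 2.1 we also have $|\xi|\le|D|+\lambda$. The thresholds of Section 2.2 are $O(n^{-1/2}\log n)$, so

$$T_n(f)\le2E\|\hat f-f\|_{L_2}^2+4e^{-\Delta_n^2/2}\sum_{\mathcal J_n}\lambda_{jk}^2=2E\|\hat f-f\|_{L_2}^2+o(r_n).$$

Together with (2), this shows that for these thresholds the maximal risk is $O(r_n)$ if and only if $\sup_{\mathcal F}T_n=O(r_n)$. The following example shows that this can fail, and that no other choice of thresholds then helps.

**Proposition 3.2** *For $m=2$ and $p=L=1$ there are empirical coefficients satisfying (A1) and (A2) such that, for all nonrandom thresholds and all large $n$,*

$$\sup_{f\in\mathcal F}E\|\hat f-f\|_{L_2}^2\ge c\,n^{-3/4}(\log n)^{-3}$$

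*with a fixed $c>0$. This is of larger order than both rates in Theorem 1.1.*

*Proof.* Take $\mathcal J_n=\{(j,k):2^j\le n^{1/3}\}$ and $\tilde\alpha_k=\alpha_k$. By (8), $\sum_k\alpha_{jk}^2\le2^{-3j}$, so (A2) holds.

Let $G\sim N(0,1)$, $b=1/\log n$, $\Delta_n=n^\mu$ and $\pi_n=P(|G|>\Delta_n)$. Define

$$Z=G\,I(b\le|G|\le\Delta_n)+H\operatorname{sgn}(G)\,I(|G|>\Delta_n),$$

with $H>0$ chosen so that $EZ^2=1$. Then $H^2\pi_n\ge EG^2I(|G|<b)\asymp b^3$, so $H$ grows faster than every power of $n$.

Let each $\xi_{jk}$ be distributed as $n^{-1/2}Z$. For $b\le x\le\Delta_n$ we have $P(\pm Z\ge x)=1-\Phi(x)$ exactly. For $x<b$ the two sides differ by at most $P(Z\ne G)\to0$, and $1-\Phi(x)$ is bounded away from zero. Hence (A1) holds.

Fix $j$ with $n^{1/4}\le2^j<2n^{1/4}$. If $\lambda_{jk}\le Hn^{-1/2}/2$ for every $k$, the risk at $f=0$ is at least

$$2^j\pi_nH^2/(4n)\ge c\,n^{-3/4}(\log n)^{-3}.$$

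Otherwise choose $k$ with $\lambda_{jk}>Hn^{-1/2}/2$, and take $f=2^{-3j/2}\psi_{jk}\in\mathcal F$. With probability $1-\pi_n$ we have $|\tilde\alpha_{jk}|\le1+n^{-1/2}\Delta_n<\lambda_{jk}$, and this coefficient is estimated by zero. The risk is then at least $(1-\pi_n)2^{-3j}\ge c\,n^{-3/4}$. ∎

## References

[AH05] Averkamp, R. and Houdré, C. (2005). Wavelet thresholding for nonnecessarily Gaussian noise: functionality. *Ann. Statist.* **33**, 2164–2193.

[CDV93] Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* **1**, 54–81.

[DeJ96] Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3**, 215–228.

[DJ94] Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425–455.

[DJ98] Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26**, 879–921.

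[DJKP95] Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia? *J. R. Statist. Soc. B* **57**, 301–369.

[MM10] Massart, P. and Meynet, C. (2010). An $\ell_1$-oracle inequality for the Lasso. arXiv:1007.4791.

[Ne96] Neumann, M. H. (1996). Spectral density estimation via nonlinear wavelet methods for stationary non-Gaussian time series. *J. Time Ser. Anal.* **17**, 601–633.

[NS95] Neumann, M. H. and Spokoiny, V. G. (1995). On the efficiency of wavelet estimators under arbitrary error distributions. *Math. Methods Statist.* **4**, 137–166.

[NvS95] Neumann, M. H. and von Sachs, R. (1995). Wavelet thresholding: beyond the Gaussian i.i.d. situation. In *Wavelets and Statistics*, Lecture Notes in Statistics **103**, Springer, New York.

[NvS97] Neumann, M. H. and von Sachs, R. (1997). Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra. *Ann. Statist.* **25**, 38–76.

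[RH23] Rigollet, P. and Hütter, J.-C. (2023). *High-Dimensional Statistics.* arXiv:2310.19244.

[RR10] Reynaud-Bouret, P. and Rivoirard, V. (2010). Near optimal thresholding estimation of a Poisson intensity on the real line. *Electron. J. Statist.* **4**; arXiv:0810.5204.

[S09] She, Y. (2009). Thresholding-based iterative selection procedures for model selection and shrinkage. *Electron. J. Statist.* **3**; arXiv:0812.5061.
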